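# The Limits to Learning an Under-Reported Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deterministic Bass and SIR models, seeing an unknown fraction $\eta$ of the cases in a population of size $P$ is the same as seeing every case in a population of unknown size $N=\eta P$. Learning an unknown population size takes about $N^{2/3}$ observations. This paper asks whether that barrier applies when the cases of the stochastic model are actually reported at random. We show that it applies to the Bass model and fails for the SIR model. Specifically, the first $m$ reports carry information $c_1\log m+c_2m^3/N^2$ about $\log N$, with explicit constants, and $c_1>0$ exactly when individuals recover. No estimator does better in the local minimax sense, and we construct one that attains the bound. The size of an under-reported epidemic can therefore be learned at any positive fraction of the time to its peak, although only at a logarithmic rate until two-thirds of that time has passed.

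## 1. Introduction

The SIR model (Kermack and McKendrick 1927) and the Bass model (Bass 1969) are standard tools for forecasting epidemics and product adoption. Their forecasts scale with a population parameter $N$. Baek et al. (2020) showed that $m$ observations of either model carry Fisher information of order $m^3/N^2$ about $\log N$. Unbiased estimation thus needs about $N^{2/3}$ observations, which arrive two-thirds of the way to the peak.

The population of a region is usually known. The main reason Baek et al. give for treating $N$ as unknown in an epidemic is under-reporting: multiplying a solution of the SIR equations by $\eta$ gives another solution, with population $\eta P$. That identity concerns the deterministic model, while the lower bound concerns the stochastic one. A random sample of the cases of a stochastic epidemic is not itself a smaller stochastic epidemic. This paper therefore asks: *Is an unknown reporting rate as hard to learn as an unknown population?*

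We answer by computing the information in the first $m$ reports, including its leading constant, for $m\to\infty$ with $m\le P^{1-\varepsilon}$. It is the sum of two parts. The depletion of susceptibles contributes $c_2m^3/N^2$ and is informative only about $N$. The fluctuations of the case counts contribute $c_1\log m$ and are informative only about $\eta$. The second part vanishes for the Bass model. For the SIR model it dominates until $m$ is of order $N^{2/3}(\log N)^{1/3}$.

The main difficulty is that the likelihood involves a nonlinear filter for a hidden population that grows without bound. The usual device of revealing the hidden cases gives no useful lower bound, because it reveals $\eta$. We show instead that, after a negligible change of model, the conditional generating function of the hidden population has only real zeros. This bounds its conditional moments, and lets us replace the exact filter by a linear one.

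### 1.1. Related Literature

**Unknown $N$.** The scale $N^{2/3}$ appears in the branching approximation of Barbour and Utev (2004). More recently, Berchenko (2026) obtained a Gaussian limit experiment at this scale for depletion models with independent observations. Baideriakov et al. (2027) gave lower bounds for Poisson demand curves that cover biased estimators. These models have no hidden infectives, and no logarithmic term arises.

**SIR Model.** The idea that fluctuations can identify a reporting rate is not ours. Meester and Trapman (2006) gave consistent estimators for a partially observed Galton–Watson process that often determine the detection probability. Kvitkovičová and Panaretos (2011) derived limit laws for related moment estimators. Our preliminary estimator in Section 3.2 is of this type. Bracher and Held (2021) and Slater and Bebeziqi (2025) study identification from moments in thinned autoregressions. Gaussian approximations are also used for computation (Fintzi et al. 2022).

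To our knowledge, none of this work determines the best possible accuracy. Our contribution is the expansion of the exact likelihood, and hence a sharp lower bound and an efficient estimator, in a finite population and on both sides of $N^{2/3}$.

The closest result to our filtering lemma is due to Ball and Neal (2023). They show that the size of a birth–death process, given its death times, is a mixture of negative binomials. We need a decomposition into independent summands, and obtain it by the classical method of real zeros (see Pitman 1997).

**Bass Model.** The early Bass process is a linear birth process, which is a mixed Poisson process (Kendall 1966). Random reporting only rescales the mixing variable. This explains why $c_1=0$ for that model.

## 2. Model

### 2.1. Stochastic Diffusion Model

At time $0$ there are $P$ susceptibles and $I_0\ge1$ infectives. Let $I(t)$ be the number of infectives and $C(t)$ the number of infections in $(0,t]$. Infections occur at rate $\beta I(1-C/P)$, and each infective recovers at rate $\gamma$. We assume $r:=\beta-\gamma>0$.

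The SIR model has $\gamma>0$ and integer $I_0$. The Bass model has $\gamma=0$. Innovators arriving at rate $a(1-C/P)$, with $a$ constant, are included by adding $a/\beta$ to $I_0$, which then need not be an integer.

### 2.2. Reporting

Each infection is reported when it occurs, independently, with probability $\eta\in(0,1]$. Let $Y(t)$ count the reports, and let $N=\eta P$.

We treat two kinds of data. If $q=1$, the index cases and the reported cases are followed until they recover. If $q=0$, nobody is followed. Let $A(t)$ be the number of infectives being followed and $R(t)$ the number of observed recoveries. For the Bass model we take $q=1$. The case $\eta=q=1$ is the model of Baek et al., except that $P$ excludes the index cases.

## 3. Limits to Learning

**Observations:** Let $T$ be the time of the $m$th report and $E=\{T<\infty\}$. We observe $(Y,R)$ on $[0,T]$. Write $\mathbb P_{\eta,P}$ for the law of this path given $E$.

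**Evaluation Metric:** As in Baek et al., $\mathrm{RelError}(\hat N,N)=(\hat N-N)^2/N^2$.

**Assumption 3.1.** The constants $\beta,\gamma,I_0$ are known. Limits are taken as $P\to\infty$, with $m\to\infty$ and $m\le P^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

Let $\omega\ge0$ solve $\omega(\omega+r)=\beta\gamma\eta(2-q\eta)$, and define
$$
c_1=\frac{\eta^2\beta\gamma\,(4\beta\gamma+qr^2)}{r\,(r+2\omega)^3},\qquad
c_2=\frac13\left(\frac{2r+\gamma}{2r+\omega}\right)^2,\qquad
J=c_1\log m+c_2\frac{m^3}{N^2}.
$$
Our main result identifies $1/J$ as the best achievable relative error.

**Theorem 3.2.** *Under Assumption 3.1, let $P$ be known and $\eta\in(0,1)$ unknown.*

*(a) If $J\to\infty$, there is an estimator $\hat N$ such that $\sqrt J\,(\hat N/(\eta'P)-1)\Rightarrow\mathcal N(0,1)$ under $\mathbb P_{\eta',P}$, for every $\eta$ and every sequence $\eta'=\eta+O(J^{-1/2})$.*

*(b) If $J\to\infty$, every estimator satisfies*
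$$
\lim_{H\to\infty}\ \liminf_{P\to\infty}\ \sup_{|\eta'-\eta|\le H/\sqrt J}\ J\cdot\mathbb E_{\eta',P}\big[\mathrm{RelError}(\hat N,\eta'P)\big]\ge1 .
$$

*(c) If $J$ is bounded, no estimator has $\mathrm{RelError}\to0$ in probability for all $\eta$ in an open interval.*

For the SIR model $J$ always diverges, however slowly $m$ grows. For the Bass model $J=m^3/(3N^2)$, so the $N^{2/3}$ barrier holds, and it holds for all estimators.

To see where the logarithm comes from, compare two epidemics with the same reported incidence. The one with smaller $\eta$ has more infectives, so its reporting intensity fluctuates less. These fluctuations and the counting noise are both of the order of the square root of the incidence. Each unit of time therefore contributes a constant amount of information, and $m$ reports take time about $(\log m)/r$.

Theorem 3.2 rests on the following expansion, in which $\eta$ and $N$ vary separately.

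**Theorem 3.3.** *Under Assumption 3.1, fix $\eta\in(0,1]$. There are statistics $(Z_1,Z_2)$, converging under $\mathbb P_{\eta,P}$ to independent standard normals, with the following property. Let $(\eta',P')$ be any sequence, with $N'=\eta'P'$, such that $\delta_1=\log(\eta'/\eta)$ and $\delta_2=\log(N'/N)$ tend to $0$ and*
$$
h_1=\delta_1\sqrt{c_1\log m},\qquad h_2=\delta_2\sqrt{c_2m^3/N^2}
$$
*are bounded. Then, under $\mathbb P_{\eta,P}$,*
$$
\log\frac{d\mathbb P_{\eta',P'}}{d\mathbb P_{\eta,P}}=h_1Z_1+h_2Z_2-\frac{h_1^2+h_2^2}{2}+o_p(1).
$$
*If $\gamma=0$, then $h_1=0$ and $Z_1$ is omitted.*

We use the word "information" in the sense of this expansion. Section 4 proves Theorem 3.3, and Appendix C deduces Theorem 3.2.

### 3.1. Time to Learn

Let $t_m=(\log m)/r$. We show below that $T=t_m+O_p(1)$. The peak occurs at time about $(\log P)/r$, so $m\approx P^\alpha$ corresponds to a fraction $\alpha$ of the time to the peak. The optimal relative error is then as follows.

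| | $0<\alpha\le 2/3$ | $2/3<\alpha<1$ |
|---|---|---|
| Bass | does not vanish | $3N^2/m^3$ |
| SIR | $1/(c_1\alpha\log P)$ | $N^2/(c_2m^3)$ |

For example, $\beta=1$, $\gamma=\eta=1/2$ and $q=1$ give $c_1\approx0.24$ and $c_2\approx0.38$. With $N=10^7$ and $m=1000$, the two terms of $J$ are about $1.7$ and $4\times10^{-6}$. They become equal near $m=90{,}000$. These are leading-order values, but they suggest that early data from one region give a rough scale for $N$ and little more.

### 3.2. Explicit Estimators

Each part of $J$ can be attained, up to a constant factor, by a simple estimator. Let $n_j=Y(j+1)-Y(j)$. Let $S$ be the average of $(n_{j+1}-e^rn_j)^2/(n_j\vee1)$ over even $j\in[0,t_m/3]$. For $\gamma>0$, define $\tilde\eta$ by
$$
S=e^r(e^r+1)+\frac{8\beta\gamma e^{2r}(\sinh r-r)}{r^2(e^r-1)}\,\tilde\eta. \tag{1}
$$
Next let $\bar A(t)=\int_0^te^{-\gamma(t-x)}dY(x)$, and define
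$$
\frac1{\tilde N}=\frac{\beta\int_0^T\bar A\,dt-m}{\beta\int_0^TY\bar A\,dt}.
$$
Estimators are assigned arbitrary values on events where they are undefined.

**Proposition 3.4.** *Under Assumption 3.1, $1/\tilde N=1/N+O_p(m^{-3/2})$. If $\gamma>0$, then $\tilde\eta=\eta+O_p((\log m)^{-1/2})$. The latter rate can also be achieved without knowing $\beta$ and, if $q=1$, without knowing $\gamma$ either.*

### 3.3. Unknown Population

If $N$ is uncertain because the number of susceptibles is unknown, the fluctuations do not help.

**Corollary 3.5.** *Under Assumption 3.1, let $\eta\in(0,1]$ be known and $P$ unknown. If $m^3/N^2\to\infty$, Theorem 3.2(b) holds with $J$ replaced by $c_2m^3/N^2$ and the supremum taken over $|P'/P-1|\le H/\sqrt J$. If $m=O(N^{2/3})$, no estimator is consistent for all the populations $\lfloor cP\rfloor$, $1\le c\le2$.*

For $\eta=q=1$ we have $\omega=\gamma$ and $c_2=1/3$, in agreement with the Fisher information formula of Baek et al.

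## 4. Proof of Theorem 3.3

### 4.1. Preliminaries

We work in a *surrogate* model, with law $\bar{\mathbb P}$, in which infections occur at rate $bI$, where
$$
b=\beta(1-Y/N).
$$
Its advantage is that $b$ is observed. All lemmas allow $\eta$ to vary with $P$ and converge to a point of $(0,1]$, so they also apply to $(\eta',P')$.

Martingales are stopped at $T$, and integrands are taken at left limits. The symbols $O_p$ and $o_p$ refer to the event $E$, and $K$ denotes a constant. Densities are those of absolutely continuous parts.

We use two standard facts (Andersen et al. 1993, Chapter II). First, by Lenglart's inequality, if a locally square-integrable martingale $L$ starts at $0$ and its bracket $\langle L\rangle_T$ is $O_p(1)$ or $o_p(1)$, then so is $\sup|L|$. Second, changing the intensity of a counting process $Y$ from $\lambda$ to $(1+\xi)\lambda$ gives the log-likelihood ratio $\int\log(1+\xi)\,dY-\int\xi\lambda\,dt$. If $\sup|\xi|=o_p(1)$ and $\int\xi^2\lambda\,dt=O_p(1)$, then Taylor's formula and the first fact show that this equals
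$$
\int\xi\,(dY-\lambda\,dt)-\frac12\int\xi^2\lambda\,dt+o_p(1). \tag{2}
$$

Let $u(t)=e^{rt}$. Write $X\prec u^c$ if $\sup_{t\le T}|X|/u^{c'}=O_p(1)$ for every $c'>c$. Write $X\ll u^c$ if $X\prec u^{c'}$ for some $c'<c$. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *Let $L$ be a locally square-integrable martingale with $d\langle L\rangle/dt\prec u^{2c}$.*

*(i) If $c<0$, then $L(T)-L\prec u^c$.*

*(ii) Let $c\ge0$ and $dX=(\phi X+F)\,dt+dL$, where $X(0)$ is bounded, $-K\le \phi(t)\le cr$ and $F\prec u^c$. Then $X\prec u^c$.*

**Lemma 4.2.** *Let $s\to\infty$ with $s\le\log\log m$, and let $B=\{s\le Y(s)<m\}$.*

*(i) $\bar{\mathbb P}(E\triangle B)\to0$ and $\bar{\mathbb P}(E)\to1-(\gamma/\beta)^{I_0}$. On $[0,s]$, the surrogate laws for $(\eta,P)$ and $(\eta',P')$ are within $K|\eta'-\eta|e^{rs}+o(1)$ in total variation.*

*(ii) There is a random variable $w>0$, with $w$ and $1/w$ both $O_p(1)$, such that*
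$$
b-\beta\ll1,\qquad \eta\beta I-wu\ll u,\qquad rY-wu\ll u,\qquad \beta A-qwu\ll u .
$$
*In particular, $w\,u(T)=(r+o_p(1))m$ and $T=t_m+O_p(1)$.*

*(iii) The true and surrogate laws, each conditioned on $E$, are within $o(1)$ in total variation.*

### 4.2. The Hidden Infectives

Let $\mu$, $v$ and $\kappa$ be the mean, variance and third central moment of $I(t)$ under $\bar{\mathbb P}$, given the observations up to time $t$.

**Lemma 4.3.** *At all times, $v\le K\mu$ and $|\kappa|\le K\mu$.*

*Proof.* Let $G(x)$ be the conditional generating function of $U=I-A$, up to a positive factor. We claim that
$$
G(x)=(1-\alpha x)^{-A}H(y),\qquad y=\frac{x}{1-\alpha x}, \tag{3}
$$
where $0\le\alpha\le1-\eta$ and $H$ is a polynomial with nonnegative coefficients and only real zeros. At time $0$ this holds with $\alpha=0$, and with $H=1$ if $q=1$ or $H=y^{I_0}$ if $q=0$.

Between observed events, $b$ and $A$ are constant. By Bayes' rule, $G$ follows the forward equation of $U$ killed at the reporting rate $\eta b(A+U)$:
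$$
\partial_tG=\big[(1-\eta)bx^2-(b+\gamma)x+\gamma\big]\partial_xG+Ab\big[(1-\eta)x-1\big]G .
$$
Using $(1-\alpha x)^{-1}=1+\alpha y$, substitution shows that (3) solves this equation when
$$
\frac{d\alpha}{dt}=(1-\eta)b-(b+\gamma)\alpha+\gamma\alpha^2,\qquad
\partial_tH=\big[\gamma+(2\gamma\alpha-b-\gamma)y\big]\partial_yH+A(\gamma\alpha-b)H .
$$
The first equation preserves $[0,1-\eta]$. The second replaces $H(y)$ by a positive multiple of $H(k_0+k_1y)$, with $k_0\ge0$ and $k_1>0$. So the claim is preserved.

At an observed event $\alpha$ is unchanged, and there are three cases.

- At a recovery, $G$ is unchanged and $A$ falls by one. Then $H$ becomes $(1+\alpha y)H$.
- At a report with $q=1$, $G$ becomes $AG+x\partial_xG$ and $A$ then rises by one. Then $H$ becomes $AH+y\partial_yH$, with the old value of $A$.
- At a report with $q=0$, we have $A=0$ and $G$ becomes $x^2\partial_xG$. Then $H$ becomes $y^2\partial_yH$.

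Each operation keeps the zeros real. In the last two cases this follows from Rolle's theorem, applied to $|y|^AH(y)$ on $(-\infty,0]$. This proves (3).

Now split $H$ into linear factors. The first factor in (3) generates a negative binomial variable with parameters $A$ and $\alpha$. Each factor of $H$ generates a Bernoulli variable times an independent geometric variable on $\{1,2,\dots\}$ with ratio $\alpha$. Thus $U$ is conditionally distributed as a sum of independent variables of these kinds. Since $\alpha\le1-\eta$, the second and third cumulants of each summand are at most $K$ times its mean in absolute value. Cumulants add, and $\mu\ge\mathbb E[U\mid\text{observations}]$. $\square$

### 4.3. A Linear Filter

Given the observations, reports have intensity $\lambda=\eta b\mu$. Define the orthogonal martingales
$$
d\nu=dY-\lambda\,dt,\qquad dM=dR-\gamma A\,dt .
$$
Between observed events, the killed forward equation gives
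$$
\begin{aligned}
d\mu/dt&=(1-\eta)b\mu-\gamma(\mu-A)-\eta bv,\\
dv/dt&=2\big((1-\eta)b-\gamma\big)v+(1-\eta)b\mu+\gamma(\mu-A)-\eta b\kappa .
\end{aligned}
$$
A report size-biases the law of $I$ and then adds one. So $\mu$ jumps by $1+v/\mu$, and $v$ jumps by $\kappa/\mu-v^2/\mu^2$. An observed recovery lowers $\mu$ by one. With the convention $0/0=0$, we obtain
$$
\begin{aligned}
d\mu&=(b-\gamma)\mu\,dt+(1+v/\mu)\,d\nu-dM,\\
dv&=\Big[2\big((1-\eta)b-\gamma\big)v+(1-\eta)b\mu+\gamma(\mu-A)-\eta b\frac{v^2}{\mu}\Big]dt+\Big(\frac\kappa\mu-\frac{v^2}{\mu^2}\Big)d\nu .
\end{aligned}\tag{4}
$$
By Lemma 4.3, the coefficients of $d\nu$ are bounded.

The gain of the filter for $\eta I$ is $g_t=\eta(1+v/\mu)$. We replace it by the constant $g=(r+\omega)/\beta$, and define
$$
dz=(b-\gamma)z\,dt+g\,(dY-bz\,dt)-\eta\,dM,\qquad z(0)=0,\qquad \ell=bz. \tag{5}
$$

**Lemma 4.4.** *$\lambda-wu\ll u$ and $\lambda-\ell\ll u^{1/2}$.*

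*Proof.* Let $\Gamma(t)=\int_0^t(b-\gamma)$, so that $rt/2\le\Gamma(t)\le rt$ for large $P$. Both $Ie^{-\Gamma}$ and $\mu e^{-\Gamma}$ are nonnegative martingales in their respective filtrations. Each has bracket rate at most $Ke^{-\Gamma}$ times its own value. By Lemma 4.1(i), each differs from its value at $T$ by a term $\ll1$. The two values at $T$ differ by $O_p(e^{-\Gamma(T)/2})$, because $v(T)\le K\mu(T)$. Hence $\mu-I\ll u$, and Lemma 4.2 gives the first claim.

Next let $D=\eta(\mu+v)-g\mu=(g_t-g)\mu$. In the drifts in (4), replacing $b$ by $\beta$ and $A$ by $q\eta\mu$ causes an error $\ll u$. After this replacement, the drift of $\mu$ is $r\mu$ and the drift of $\eta(\mu+v)$ is
$$
\mu\big[2rg_t-\beta g_t^2+\gamma\eta(2-q\eta)\big].
$$
The definition of $\omega$ says that $\gamma\eta(2-q\eta)=\beta g^2-rg$. Therefore
$$
dD=\big[2r-\beta(g_t+g)\big]D\,dt+F\,dt+dL,
$$
with $F\ll u$ and $d\langle L\rangle/dt\prec u$. Since $\beta g\ge r$ and $\eta\le g_t\le K$, the coefficient of $D$ is bounded and at most $r-\beta\eta$. Lemma 4.1(ii), with $c$ slightly below $1$, gives $D\ll u$.

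Finally, $\zeta=\eta\mu-z$ satisfies
$$
d\zeta=\big[(1-g)b-\gamma\big]\zeta\,dt+(g_t-g)\,d\nu .
$$
The coefficient of $\zeta$ is $-\omega+o(1)$, uniformly. The bracket rate is $(g_t-g)^2\lambda\le K|D|\ll u$. Lemma 4.1(ii) gives $\zeta\ll u^{1/2}$, and $\lambda-\ell=b\zeta$. $\square$

### 4.4. The Likelihood Ratio

Primes now denote quantities computed from the observed path using $(\eta',P')$. Choose $s\to\infty$ with $s\le\log\log m$ and $|\eta'-\eta|e^{rs}\to0$.

**Step 1: An explicit alternative.** Let $\mathbb Q'$ agree with $\bar{\mathbb P}'(\cdot\mid B)$ on $[0,s]$. Afterwards, let it generate reports at rate $\ell'\vee1$ and recoveries at rate $\gamma A$, until the $m$th report.

Apply Lemma 4.4 under $\bar{\mathbb P}'$. On $[s,T]$ we have $\ell'\ge1$ with probability tending to one. Moreover, $\xi=(\ell'-\lambda')/\lambda'$ satisfies $\sup|\xi|=o_p(1)$ and $\int_s^T\xi^2\lambda'dt=o_p(1)$ there. By (2) and Lemma 4.2(i), the density of $\mathbb Q'$ with respect to $\bar{\mathbb P}'(\cdot\mid E)$ tends to one in probability. With Lemma 4.2(iii), this gives
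$$
\|\mathbb Q'-\mathbb P_{\eta',P'}\|_{TV}\to0. \tag{6}
$$

**Step 2: Perturbing the filter.** We now work under $\bar{\mathbb P}$. By (5), $\Delta=z'-z$ satisfies
$$
\begin{aligned}
d\Delta={}&\big[(1-g')b'-\gamma\big]\Delta\,dt+(1-g')(b'-b)z\,dt\\
&+(g'-g)\big(d\nu+(\lambda-\ell)\,dt\big)-(\eta'-\eta)\,dM .
\end{aligned}\tag{7}
$$
Also $\ell'-\ell=b'\Delta+(b'-b)z$, where $b'-b=(1-e^{-\delta_2})\beta Y/N$. Since $Y/N\ll1$, Lemma 4.1(ii) gives $(\ell'-\ell)/(|\delta_1|+|\delta_2|)\ll u$. Hence
$$
\sup_{[s,T]}|\ell'-\lambda|/\lambda=o_p(1). \tag{8}
$$

Define $\|F\|^2=\int_0^TF^2/u\,dt$ and $(\mathcal KF)(t)=\int_0^te^{-\omega(t-x)}F(x)\,dx$. By Young's inequality, $\|\mathcal KF\|\le\|F\|/(\omega+r/2)$. Define $\mathcal Kd\nu$ and $\mathcal KdM$ in the same way, as stochastic integrals. Since $\bar{\mathbb E}[I(t);\,t\le T]\le I_0u(t)$, we have
$$
\bar{\mathbb E}\big[(\mathcal Kd\nu)(t)^2+(\mathcal KdM)(t)^2\big]\le Ku(t)\quad\text{for all }t. \tag{9}
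$$
So both have norm $O_p(\sqrt{\log m})$. Let
$$
\dot\omega=\frac{d\omega}{d\eta}=\frac{2\beta\gamma(1-q\eta)}{r+2\omega},\qquad V=\eta\,(\dot\omega\,\mathcal Kd\nu-\beta\,\mathcal KdM).
$$

Write $\simeq$ for equality up to a term of norm $o_p(1)$. We apply $\mathcal K$ to the forcing terms of (7).

- Lemma 4.4 gives $\|\lambda-\ell\|=O_p(1)$, so $(g'-g)\mathcal K(\lambda-\ell)\simeq0$.
- The martingale terms contribute $\simeq\delta_1V/\beta$. For $\gamma>0$ this follows from (9) and $\delta_1=O((\log m)^{-1/2})$. For $\gamma=0$ both sides vanish, since $g'=g$ and $M=0$.
- We have $\|u^2\|=O_p(m^{3/2})$, and $\delta_2m^{3/2}/N$ is bounded. Hence $(b'-b)z\simeq\delta_2w^2u^2/(rN)\simeq\delta_2Y\lambda/N$. Also $\mathcal Ku^2=(u^2-e^{-\omega t})/(2r+\omega)$.

The sum $\Delta_0$ of these contributions has norm $O_p(1)$. The coefficient of $\Delta$ in (7) is $-\omega+o(1)$, uniformly. Therefore $\|\Delta-\Delta_0\|\le o(1)\|\Delta\|$, and so $\Delta\simeq\Delta_0$. Since
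$$
1+\frac{\beta(1-g)}{2r+\omega}=\frac{2r+\gamma}{2r+\omega}=\sqrt{3c_2},
$$
we conclude that
$$
\ell'-\ell\simeq\delta_1V+\delta_2\sqrt{3c_2}\,Y\lambda/N. \tag{10}
$$

**Step 3: The Gaussian limit.** The following lemma is proved in Appendix A.

**Lemma 4.5.** *For every $s\to\infty$ with $s\le\log\log m$,*
$$
\int_s^T\frac{V^2}\lambda\,dt=(c_1+o_p(1))\log m,\qquad
\int_s^TY^2\lambda\,dt=\Big(\frac13+o_p(1)\Big)m^3,\qquad
\int_s^TVY\,dt=O_p(m^{3/2}).
$$

Define
$$
Z_1=\frac1{\sqrt{c_1\log m}}\int_s^T\frac{V}{\lambda\vee1}\,d\nu,\qquad Z_2=\sqrt{\frac3{m^3}}\int_s^TY\,d\nu .
$$
The event $B$ is determined at time $s$, so these remain martingale integrals given $B$. Their bracket matrix tends to the identity by Lemma 4.5. Their normalized integrands are uniformly $o_p(1)$, since $V\prec u^{1/2}$. These are the conditions of the martingale central limit theorem (Andersen et al. 1993, Theorem II.5.1). So $(Z_1,Z_2)$ is asymptotically standard normal given $B$, and hence given $E$. By Lemma 4.5, moving the lower limit to $\log\log m$ changes each $Z_i$ by $o_p(1)$. This makes the statistics independent of the choice of $(\eta',P')$.

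Now apply (2) on $[s,T]$ with $\xi=(\ell'-\lambda)/\lambda$. We use (8), (10), Lemma 4.5 and $\int_s^T(\lambda-\ell)^2/u\,dt=o_p(1)$. By Lemma 4.2(i), the interval $[0,s]$ and the conditioning contribute $o_p(1)$. The result is
$$
\log\frac{d\mathbb Q'}{d\bar{\mathbb P}(\cdot\mid E)}=h_1Z_1+h_2Z_2-\frac{h_1^2+h_2^2}2+o_p(1).
$$
By (6), replacing $\mathbb Q'$ by $\mathbb P_{\eta',P'}$ changes this density by $o_p(1)$. The right side is tight, so the logarithm also changes by $o_p(1)$. Finally, Lemma 4.2(iii) lets us replace $\bar{\mathbb P}(\cdot\mid E)$ by $\mathbb P_{\eta,P}$. $\square$

## 5. Conclusion

An unknown reporting rate and an unknown population produce the same deterministic curves, but they are different statistical problems once individuals recover. In the SIR model, under-reporting can be learned from the start of the epidemic. Two-thirds of the time to the peak is then the point at which the optimal error changes from logarithmic to polynomial.

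The logarithmic term relies on the model describing the noise correctly. Unknown overdispersion can imitate under-reporting (Bracher and Held 2021), and we have not tested our estimators on data. It would be useful to know how much of this information survives such noise when many regions share one reporting rate.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Athreya, K. B., Ney, P. E. (1972). *Branching Processes.* Springer.

Baek, J., Farias, V. F., Georgescu, A., Levi, R., Peng, T., Sinha, D., Wilde, J., Zheng, A. (2020). The limits to learning a diffusion model. arXiv:2006.06373.

Baideriakov, A., Novikov, A., Stepanov, A. (2027). Finite demand waves: learning, supply, advertising and preorders. arXiv:2612.43850.

Ball, F., Neal, P. (2023). The size of a Markovian SIR epidemic given only removal data. *Adv. Appl. Probab.* 55.

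Barbour, A. D., Utev, S. (2004). Approximating the Reed–Frost epidemic process. *Stochastic Process. Appl.* 113.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Sci.* 15.

Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size. arXiv:2611.04453.

Bracher, J., Held, L. (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. *Biometrics* 77.

Fintzi, J., Wakefield, J., Minin, V. N. (2022). A linear noise approximation for stochastic epidemic models fit to partially observed incidence counts. *Biometrics* 78.

Kendall, D. G. (1966). Branching processes since 1873. *J. London Math. Soc.* 41.

Kermack, W. O., McKendrick, A. G. (1927). A contribution to the mathematical theory of epidemics. *Proc. R. Soc. A* 115.

Kvitkovičová, A., Panaretos, V. M. (2011). Asymptotic inference for partially observed branching processes. *Adv. Appl. Probab.* 43.

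Le Cam, L., Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Meester, R., Trapman, P. (2006). Estimation in branching processes with restricted observations. *Adv. Appl. Probab.* 38.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77.

Slater, J. J., Bebeziqi, S. G. (2025). Modelling under-reported data. arXiv:2509.10668.

## Appendix A. Remaining Steps for Theorem 3.3

### A.1. Proof of Lemma 4.1

Fix $c'>c$, with $c'<0$ in case (i). The martingale $\tilde L=\int u^{-c'}dL$ has bracket $O_p(1)$, so $\sup|\tilde L|=O_p(1)$. Integration by parts gives
$$
|L(t_2)-L(t_1)|\le2\sup|\tilde L|\cdot\max\{u(t_1)^{c'},u(t_2)^{c'}\}.
$$
This proves (i). In case (ii), take $L(0)=0$, so that $L\prec u^c$. The process $X-L$ has derivative $\phi(X-L)+\phi L+F$. Variation of constants, with $\phi\le cr$, gives $X-L\prec u^c$. $\square$

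### A.2. Proof of Lemma 4.2

(i) Call the process with infection rate $\beta I$ the *linear model*. It survives with probability $\rho=1-(\gamma/\beta)^{I_0}$. On survival, $Ie^{-rt}$ has a positive limit (Athreya and Ney 1972, Chapter III).

Until they first differ from it, the true and surrogate models are obtained from the linear model by suppressing its $j$th infection with probability at most $j/N$. By time $2t_m/5$ the linear model has at most $Km^{2/5}$ infections in expectation, and $m^{4/5}/N\to0$. Hence, with probability tending to one,
$$
\text{the three models coincide on }[0,2t_m/5]. \tag{11}
$$
Two linear models can be coupled so that each reporting decision differs with probability $|\eta'-\eta|$. This gives the total variation bound.

Let $\Gamma(t)=\int_0^t(b-\gamma)$, whose derivative lies in $[r/2,r]$ for large $P$. Then $L=Ie^{-\Gamma}$ is a nonnegative martingale with bracket rate $(b+\gamma)Le^{-\Gamma}$. Given the full history at a time $t<T$, its expected remaining bracket is at most $KL(t)e^{-\Gamma(t)}$. On $\{I(t)>0\}$, Doob's inequality gives
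$$
\bar{\mathbb P}\Big(\inf_{x\ge t}L(x)<L(t)/2\ \Big|\ \text{history at }t\Big)\le K/I(t). \tag{12}
$$
Outside this event $I$ never vanishes, so $E$ occurs. By (11), with probability tending to one, either $I(s)=0$ and $B$ fails, or $I(s)\ge e^{rs/2}$ and $B$ holds. Taking $t=s$ in (12) proves (i).

(ii) The maximal inequality gives $\sup L=O_p(1)$. Applying (12) at large fixed times gives $1/\inf L=O_p(1)$. The compensator $\int_0^T\eta bI\,dt$ has mean at most $m$. Hence
$$
e^{\Gamma(T)}\le1+r\int_0^Te^\Gamma dt=O_p(m),\qquad T=O_p(\log m).
$$
It follows that $0\le rt-\Gamma(t)\le\beta Tm/N=O_p(m^{-\varepsilon}\log m)$, and so $u(T)=O_p(m)$. Any process that is uniformly $O_p(m^{-c})$, with $c>0$, is therefore $\ll1$. This applies to $b-\beta$ and to $e^\Gamma/u-1$.

Lemma 4.1(i) gives $L(T)-L\ll1$. With $w=\eta\beta L(T)$, we obtain $\eta\beta I-wu\ll u$. Lemma 4.1(ii) gives $Y-\int\eta bI\,dt\prec u^{1/2}$. It also gives $A-q\eta I\prec u^{1/2}$, since this process has drift $-\gamma(A-q\eta I)$. The claims for $Y$ and $A$ follow. Evaluating the claim for $Y$ at $T$ gives the last assertion.

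(iii) Compare the full histories. While $C\le P$, the true infection rate is $1+\xi$ times the surrogate rate, where $\xi=(Y-\eta C)/(N-Y)$. The numerator is a martingale and is $\prec u^{1/2}$. Thus $C(T)=O_p(m)$ and $\sup|\xi|=o_p(1)$. Moreover, for small $c>0$,
$$
\int_0^T\xi^2bI\,dt=O_p(m^{2+c}/P^2)=o_p(1).
$$
By (2), applied to $C$, the likelihood ratio tends to one on $E$. So the true probability of $E$ is at least $\rho-o(1)$. By (11) it is at most $\rho+o(1)$. The ratio of the conditional laws therefore also tends to one in probability, which proves (iii). $\square$

### A.3. Proof of Lemma 4.5

Let $X=u^{-1/2}V$. Then $dX=-(\omega+r/2)X\,dt+dL$, where $dL=\eta u^{-1/2}(\dot\omega\,d\nu-\beta\,dM)$. The martingale $L$ has bounded jumps. By Lemmas 4.2 and 4.4, $d\langle L\rangle/dt-\sigma^2w\ll1$, where
$$
\sigma^2=\eta^2(\dot\omega^2+q\beta\gamma)=\frac{\eta^2\beta\gamma(4\beta\gamma+qr^2)}{(r+2\omega)^2}.
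$$
The second equality uses $q^2=q$ and $(r+2\omega)^2=r^2+4\beta\gamma\eta(2-q\eta)$.

By (9), $\bar{\mathbb E}X(t)^2\le K$ for all $t$. Itô's formula gives
$$
(r+2\omega)\int_0^tX^2=[L]_t+2\int_0^tX\,dL-X(t)^2 .
$$
Take $t=t_m-\sqrt{t_m}$. The martingales $[L]-\langle L\rangle$ and $\int X\,dL$ have brackets $O_p(t_m)$. So the right side is $\sigma^2wt_m+O_p(\sqrt{t_m})$. The bound on $\bar{\mathbb E}X^2$ shows that the intervals $[0,s]$ and $[t,T]$ contribute $o_p(t_m)$ to $\int X^2$.

Uniformly on $[s,T]$, both $\lambda$ and $rY$ equal $(1+o_p(1))wu$. Therefore
$$
\int_s^T\frac{V^2}\lambda\,dt=\frac{\sigma^2t_m}{r+2\omega}+o_p(t_m)=(c_1+o_p(1))\log m .
$$
The second integral in the lemma is $(1+o_p(1))\,w^3u(T)^3/(3r^3)=(1/3+o_p(1))m^3$. The third is bounded in absolute value by $O_p(1)\int_0^T|X|u^{3/2}dt$. This is $O_p(m^{3/2})$, because $\bar{\mathbb E}|X|\le K$ and $T=t_m+O_p(1)$. $\square$

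## Appendix B. Proof of Proposition 3.4

**The estimator $\tilde N$.** By Lemma 4.2(iii), we may use the surrogate model. The martingale $Y-\int\eta bI\,dt$ has second moment at most $m$. The process $X=\bar A-\eta I$ has drift $-\gamma X$ and expected bracket rate at most $Ku$. So $\bar{\mathbb E}[X(t)^2;\,t\le T]\le Ku(t)$, and $\int_0^T|X|\,dt=O_p(\sqrt m)$. Hence
$$
m=\beta\int_0^T(1-Y/N)\bar A\,dt+O_p(\sqrt m).
$$
Dividing by $\beta\int_0^TY\bar A\,dt=(1/2+o_p(1))m^2$ gives the claim.

**The estimator $\tilde\eta$.** By (11) and Lemma 4.2, we may use the linear model on the event of survival. First start it from one infective. Reports have mean density $\eta\beta e^{rt}$. Pairs of reports at times $t_1<t_2$ have mean density
$$
\eta^2\beta^2\,\mathbb E[I(t_1)(I(t_1)+1)]\,e^{r(t_2-t_1)}
=2\eta^2\beta^2e^{r(t_1+t_2)}\Big(1+\gamma\int_0^{t_1}e^{-rx}dx\Big).
$$
Let $f=\mathbf 1_{(1,2]}-e^r\mathbf 1_{(0,1]}$, so that $\int fe^{rt}dt=0$. Then $\int f\,dY$ has mean zero, a finite fourth moment, and variance
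$$
\begin{aligned}
\tau^2&=\eta\beta\int_0^2f^2e^{rt}dt+2\eta^2\beta^2\gamma\int_0^2e^{-rx}\Big(\int_x^2fe^{rt}dt\Big)^2dx\\
&=\frac{\eta\beta e^r(e^{2r}-1)}r+\frac{8\eta^2\beta^2\gamma e^{2r}(\sinh r-r)}{r^3}.
\end{aligned}
$$

Given the history at time $j$, the variable $n_{j+1}-e^rn_j$ is a sum of $I(j)$ independent copies of $\int f\,dY$. For even $j$, the variables
$$
\Big(\frac{(n_{j+1}-e^rn_j)^2}{I(j)}-\tau^2\Big)\mathbf 1_{\{I(j)>0\}}
$$
are therefore martingale differences with bounded variance. Their average is $O_p((\log m)^{-1/2})$.

Similarly, $n_j/I(j)$ has conditional mean $\bar n=\eta\beta(e^r-1)/r$ and conditional variance at most $K/I(j)$. The conditional Borel–Cantelli lemma gives $n_j/I(j)=\bar n+O(e^{-rj/3})$ almost surely on survival. Thus $S=\tau^2/\bar n+O_p((\log m)^{-1/2})$. The ratio $\tau^2/\bar n$ is the right side of (1) with $\eta$ in place of $\tilde\eta$.

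**Unknown rates.** Let $k=\lfloor2t_m/5\rfloor-2$. Estimate $e^r$ by $n_{k+1}/n_k$. If $q=1$, also estimate $\gamma$ by $R(k)/\int_0^kA\,dt$. Each error is a centered variable with variance at most $Ke^{rk}$, divided by a quantity of order $e^{rk}$. So each is $O_p(m^{-1/5})$. The counts used in $S$ are uniformly $O_p(m^{1/3})$. Substitution therefore changes each $(n_{j+1}-e^rn_j)/\sqrt{n_j\vee1}$ by $O_p(m^{-1/30})$, uniformly in $j$. It changes the coefficients of (1), with $\beta=r+\gamma$, by $O_p(m^{-1/5})$. Neither change affects the rate. $\square$

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.5

Suppose $J\to\infty$. Take $P'=P$ and $\eta'=\eta e^{h/\sqrt J}$, with $h$ bounded. Theorem 3.3 gives
$$
\log\frac{d\mathbb P_{\eta',P}}{d\mathbb P_{\eta,P}}=hZ-\frac{h^2}2+o_p(1),\qquad
Z=\frac{\sqrt{c_1\log m}\,Z_1+\sqrt{c_2m^3/N^2}\,Z_2}{\sqrt J}\Rightarrow\mathcal N(0,1). \tag{13}
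$$
We use two standard consequences of such an expansion (Le Cam and Yang 2000). First, the alternatives are contiguous, and $Z-h\Rightarrow\mathcal N(0,1)$ under them. Second, by the Hájek–Le Cam theorem, every estimator $\hat h$ satisfies
$$
\lim_{H\to\infty}\liminf_{P\to\infty}\sup_{|h|\le H}\mathbb E_h(\hat h-h)^2\ge1 .
$$

**Part (a).** We follow Le Cam's one-step construction. Let $\tilde\theta=\log(\tilde N/P)$ if $m^3/P^2\ge\gamma\log m$, and $\tilde\theta=\log\tilde\eta$ otherwise. By Proposition 3.4, $\tilde\theta=\log\eta+O_p(J^{-1/2})$.

Round $\tilde\theta$ to the grid of mesh $(\gamma\log m+m^3/P^2)^{-1/2}$. This mesh is known and has exact order $J^{-1/2}$. Evaluate the log-likelihood of $\theta=\log\eta$ at the rounded point and its two neighbors. Let $\hat\theta$ be the vertex of the parabola through these three values, and let $\hat N=Pe^{\hat\theta}$.

Except with arbitrarily small probability, the three points lie among a bounded number of deterministic grid points within $O(J^{-1/2})$ of $\log\eta$. So (13) holds at all three, and $\sqrt J(\hat\theta-\log\eta)=Z+o_p(1)$. The first consequence of (13) now gives (a).

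**Part (b).** Apply the second consequence to $\hat h=\sqrt J(\hat N/N-1)$. Uniformly for $|h|\le H$, we have $\sqrt J(N'/N-1)=h+o(1)$ and $N'/N\to1$. This gives (b).

**Part (c).** Suppose $J$ is bounded. By Theorem 3.3, $\|\mathbb P_{\eta',P}-\mathbb P_{\eta,P}\|_{TV}\to0$ for every sequence $\eta'\to\eta$. An estimator that is consistent on an interval around $\eta$ would force $\|\mathbb P_{\eta+1/j,P}-\mathbb P_{\eta,P}\|_{TV}\to1$ for each large $j$. The same would then hold with $j\to\infty$ slowly, which is a contradiction.

**Corollary 3.5.** Repeat the proofs of (b) and (c) with $\delta_1=0$ and $P'$ varying. Rounding $P'$ to an integer changes $h_2$ by $O(m^{3/2}/P^2)=o(1)$. $\square$
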